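# THE PRICE OF COMMON RANDOM NUMBERS IN SEQUENTIAL PLAUSIBLE SCREENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible screening uses Lipschitz continuity to rule out systems that were never simulated. Under independent sampling its error guarantee survives any sequential design. We determine what this freedom costs under common random numbers, assuming jointly normal outputs and a known Lipschitz bound. Suppose $k$ of $N$ systems are simulated on the same $n$ replications, and let $\kappa=k(1-N^{-2/k})$. We give a cutoff that is valid in finite samples for every covariance and design. As $k,N\to\infty$ with $\kappa=o(n)$, it screens out systems that are infeasible by $(2+o(1))\sqrt\kappa$ standard errors beyond the Lipschitz allowance. A three-stage example shows that no rule improves the constant 2 in the worst case, even one that knows the design and the covariance. If the outputs happen to be independent but the rule must be valid for every covariance, the worst-case margin over designs and $N$ has order $1+k^{3/4}/\sqrt n$ for $k<n/2$ and is unbounded for $k>n$.

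## 1 INTRODUCTION

When there are too many systems to simulate, structure in the performance function lets a few simulated systems speak for the rest. If the function is Lipschitz, a system that performs badly enough shows that its neighbors are infeasible too. Plausible screening turns this reasoning into a test with a controlled Type I error rate.

Keslin, Apley, and Nelson (2024) add an estimator of the Lipschitz constant and a method for choosing design points sequentially. Their Theorem 3 says that, with the true constant and independent sampling, the error guarantee holds whatever sequential design is used. A separate remark allows discrepancies built for common random numbers (CRN). We ask how far the guarantee extends when the two are combined.

The difficulty is that under CRN the noise at the next design point is partly determined by outputs already seen. A design can therefore steer toward a system whose sample mean is unusually wrong, and Lipschitz continuity passes that error to its neighbors.

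Our results assume jointly normal outputs, $N$ systems, $k$ design points, and $n$ common replications. We measure a rule by its margin: the infeasibility, in standard errors beyond the Lipschitz allowance, that it needs in order to screen a system out. If the outputs are known to be independent, a constant margin suffices. Under CRN we prove the following.

1. **The guarantee extends.** The Hotelling cutoff for fixed designs remains valid for every sequential design with $k<n$. So does a cutoff for the largest $t$ statistic that is never worse than the Hotelling or Bonferroni bounds. As $k,N\to\infty$ with $\kappa=o(n)$, its margin is at most $(2+o(1))\sqrt\kappa$, where
$$\kappa=\kappa(k,N)=k\,(1-N^{-2/k}).$$
2. **This margin cannot be improved.** For a suitable three-stage design, every valid rule needs margin $(2-o(1))\sqrt\kappa$. The rule may know the covariance, the Lipschitz bound, and everything that the design knows.
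3. **A cost remains even when the outputs are independent**, if the rule must be valid for every covariance. For $k<n/2$, the worst-case margin over designs and $N$ has order $1+k^{3/4}/\sqrt n$. It is thus bounded exactly when $k=O(n^{2/3})$. For $k>n$, no finite margin suffices.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4, 5, and 6 prove the three results in order. Section 7 illustrates them and states their limits.

## 2 LITERATURE REVIEW

Plausible inference began with Plumlee and Nelson (2018). Eckman et al. (2022) gave the general framework, including a maximum discrepancy and a Hotelling discrepancy for CRN, calibrated for fixed designs. Keslin et al. (2024) treat sequential designs under independent sampling.

Reusing random numbers in a sequential design is a form of adaptive data analysis. Dwork et al. (2015) show that $k$ adaptive queries can bias a sample mean by order $\sqrt k$ standard errors. Russo and Zou (2020) bound such bias by mutual information, which gives $\sqrt{2\log N}$ for $N$ candidates. Wang et al. (2016) prove that order $k^{1/4}$ is minimax for Gaussian queries when the answers may be perturbed. These lower bounds give the analyst the true means. Elder (2016) removes that advantage and uses codes to create a posterior split between two distant points, which defeats a broad but restricted class of mechanisms. Our lower bound also rests on a two-point ambiguity. It concerns designs that read unperturbed outputs, applies to all rules, and has a sharp constant.

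For $N$ fixed contrasts in a space of dimension $k$, Berk et al. (2013) and Bachoc et al. (2019) bound the largest $t$ statistic by a union bound over spherical caps. Zhang (2017) gives the sharp asymptotics of such cap bounds, and the expression $\kappa$ comes from this line of work. Our outputs may have rank $N$. What we add is that $k$ adaptive queries act like rank $k$. A related fact is that feedforward does not improve the rate-distortion function of a memoryless source (Weissman and Merhav 2003).

Section 6 uses the classical fact that a shift of length about $k^{1/4}$ in an unknown direction is the smallest detectable one in $k$ Gaussian coordinates (Li 1989; Baraud 2002).

## 3 PROBLEM OVERVIEW

Let $M_\lambda$ be the set of functions on $\mathcal X$ with Lipschitz constant at most $\lambda$. System $x$ is feasible if $\mu(x)\ge c$. Fix $\alpha\in(0,1/2)$ and let $k,n\ge2$.

**Assumption 1** The set $\mathcal X\subset\mathbb R^q$ has at most $N$ points and $\mu\in M_\lambda$. The vectors $(Y_j(x))_{x\in\mathcal X}$, $j=1,\dots,n$, are i.i.d. multivariate normal with mean $\mu$ and covariance $\Sigma$. The matrix $\Sigma$ may be singular, but $\sigma^2(x)=\Sigma(x,x)>0$.

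We call $(\mu,\Sigma)$ the model and write $\sigma=\max_x\sigma(x)$. Simulating $x$ reveals $\mathbf Y(x)=(Y_1(x),\dots,Y_n(x))^\top$, with sample mean $\bar Y(x)$ and sample standard deviation $\hat\sigma(x)$. Its noise is $\mathbf W(x)=\mathbf Y(x)-\mu(x)\mathbf 1$.

A *sequential design* chooses $\mathcal D_k=(x_1,\dots,x_k)$, each point as a function of the earlier outputs. Repeating a point returns the same vector. Randomized designs are handled by conditioning on their seed. The number of *stages* is the number of batches in which the points are chosen.

A *rule* decides from the data whether to screen out a given system $x_0$. It may depend on $\mathcal X$, $\lambda$, and the design. It is *valid* for a set of covariances if, for each of them and each $\mu\in M_\lambda$ with $\mu(x_0)\ge c$, it screens out $x_0$ with probability at most $\alpha$. Its *power* is the probability of screening out an infeasible $x_0$.

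A design *covers* $x_0$ if it always simulates a system within a given distance $h$ of $x_0$. We state power in terms of the standardized gap
$$\Delta=\frac{\sqrt n}{\sigma}\,\{c-\mu(x_0)-2\lambda h\},$$
in which $2\lambda h$ is the Lipschitz allowance.

As a benchmark, let $x_\tau$ be the first design point within $h$ of $x_0$. If $\Sigma$ is diagonal, or the design has one stage, then $\mathbf W(x_\tau)/\sigma(x_\tau)$ is standard normal. A one-sided $t$ bound at $x_\tau$, increased by $\lambda h$, is then valid. It has power $1-\alpha$ once $\Delta$ exceeds a constant that depends only on $\alpha$.

We use two discrepancies from Eckman et al. (2022):
$$d^\infty(\phi)=\max_{i\le k}\frac{\sqrt n\,|\bar Y(x_i)-\phi(x_i)|}{\hat\sigma(x_i)},\qquad 
d^{\rm CRN}(\phi)=\sup_{b\in\mathbb R^k}\frac{n\{\sum_i b_i(\bar Y(x_i)-\phi(x_i))\}^2}{b^\top\hat\Sigma b}.$$
Here $\hat\Sigma$ is the sample covariance at the design points and $0/0=0$. When $\hat\Sigma$ is invertible, $d^{\rm CRN}$ is Hotelling's statistic.

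Given a discrepancy $d$ and a cutoff $D$, the *plausible rule* screens out $x_0$ if no $\phi\in M_\lambda$ has both $\phi(x_0)\ge c$ and $d(\phi)\le D$. The *plausible Lipschitz estimator* is the smallest constant of any $\phi$ with $d(\phi)\le D$. On the event $d(\mu)\le D$, no feasible system is screened out and the estimator does not exceed the true constant.

We use four standard facts, writing TV for total variation distance.

* **(F1)** Shifting the uniform law on an interval of length $H$ by $t$ moves it by at most $|t|/H$ in TV. Shifting $N(0,I)$ by $t$ moves it by at most $\|t\|$.
* **(F2)** A 1-Lipschitz function of a standard normal vector has variance at most 1.
* **(F3)** An $n\times k$ standard normal matrix has operator norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).
* **(F4)** Suppose two priors on models give data laws within $\eta$ in TV, and $x_0$ is always feasible under the first. Then a rule valid for the covariances of the first has power at most $\alpha+\eta$ at some model of the second.

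## 4 CUTOFFS FOR SEQUENTIAL DESIGNS

We first orthogonalize the noise in the order in which the design visits it. Write $\mathbf W(x)=G\psi(x)$, where $G$ is a standard normal matrix with $n$ rows and $\psi(x)^\top\psi(x')=\Sigma(x,x')$. Include $k$ spare coordinates on which every $\psi(x)$ vanishes.

Let $e_i$ be the normalized component of $\psi(x_i)$ orthogonal to $e_1,\dots,e_{i-1}$. If that component is zero, let $e_i$ be the $i$th spare coordinate vector. Put $Z_i=Ge_i$, so that
$$\mathbf W(x)=\sum_{i=1}^k(\psi(x)^\top e_i)\,Z_i\qquad\text{for every }x\in\mathcal D_k.\tag{1}$$

**Lemma 1** The vectors $Z_1,\dots,Z_k$ are i.i.d. $N(0,I_n)$, and $x_i$ and $e_i$ are functions of $Z_1,\dots,Z_{i-1}$.

*Proof.* Since $\psi(x_i)$ lies in the span of $e_1,\dots,e_i$, the second claim follows by induction. Now fix an orthonormal sequence $e_1,\dots,e_i$. The event that the design produces it is determined by $Ge_1,\dots,Ge_{i-1}$, which are independent of $Ge_i$. Summing over the finitely many possible sequences shows that $Z_i$ is standard normal and independent of its predecessors. ∎

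The coefficients in (1) are random. The next lemma shows that this does not affect the law we need.

**Lemma 2** Let $a_i$ be a function of $Z_1,\dots,Z_{i-1}$, and suppose $\sum_{i\le k}a_i^2=1$ almost surely. Then $(\sum_i a_iZ_i,\ \sum_i Z_iZ_i^\top)$ has the same law as $(Z_1,\ \sum_i Z_iZ_i^\top)$.

*Proof.* Fix $\xi\in\mathbb R^n$ and a positive semidefinite matrix $\Gamma$, and put $v=\xi^\top(I+\Gamma)^{-1}\xi$. By the Gaussian integral, each factor
$$\det(I+\Gamma)^{1/2}\exp\{\mathrm i\,a_i\xi^\top Z_i-\tfrac12Z_i^\top\Gamma Z_i+\tfrac12a_i^2v\}$$
has conditional mean 1 given $Z_1,\dots,Z_{i-1}$. The factors are bounded, so their product has mean 1. Because $\sum_ia_i^2=1$,
$$\mathbb E\exp\Big\{\mathrm i\,\xi^\top\sum_ia_iZ_i-\tfrac12\operatorname{tr}\Big(\Gamma\sum_iZ_iZ_i^\top\Big)\Big\}=\det(I+\Gamma)^{-k/2}e^{-v/2}.$$
This transform determines the joint law and does not depend on the $a_i$. Take $a_1=1$ and $a_i=0$ for $i>1$. ∎

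Let $p=\min(k,n)$. Let $R^2\sim\mathrm{Beta}(p/2,(n-p)/2)$, with $R=1$ if $p=n$, and let $B\sim\mathrm{Beta}(1/2,(p-1)/2)$ be independent of $R$. Define
$$\Psi(u)=\mathbb E\min\{1,\ N\,\mathbb P(R^2B>u\mid R)\},\qquad D_{1-\alpha}=\sqrt{\frac{(n-1)u_\alpha}{1-u_\alpha}},$$
where $u_\alpha$ is the smallest $u$ with $\Psi(u)\le\alpha$.

**Theorem 1** Under Assumption 1, the following hold for every sequential design of size $k$.

(a) If $k<n$, then $d^{\rm CRN}(\mu)$ is stochastically no larger than $\frac{k(n-1)}{n-k}F_{k,n-k}$. It has exactly this law if $\Sigma$ is nonsingular and the design points are distinct.

(b) For all $k$ and $n$, $\ \mathbb P\{d^\infty(\mu)>D_{1-\alpha}\}\le\alpha$.

*Proof.* For a nonzero $w\in\mathbb R^n$, put $r(w)=\mathbf 1^\top w/(\sqrt n\|w\|)$. The squared one-sample $t$ statistic of $w$ is $(n-1)r^2/(1-r^2)$.

Let $\mathcal E$ be the span of $Z_1,\dots,Z_k$. By Lemma 1 it is a uniformly distributed subspace of dimension $p$. We may therefore take
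$$R^2=\|P_{\mathcal E}\mathbf 1\|^2/n=\max_{w\in\mathcal E}r(w)^2,$$
where $P_{\mathcal E}$ denotes orthogonal projection.

(a) The ratio in $d^{\rm CRN}(\mu)$ is the squared $t$ statistic of $\sum_ib_i\mathbf W(x_i)\in\mathcal E$. Hence $d^{\rm CRN}(\mu)\le(n-1)R^2/(1-R^2)$, and the right side has the stated law. Under the extra conditions the $\mathbf W(x_i)$ span $\mathcal E$, so equality holds.

(b) Fix $x\in\mathcal X$. Modify the design so that its last point is $x$ whenever $x$ is not among its first $k-1$ points. On the event $\{x\in\mathcal D_k\}$ nothing changes.

For the modified design, (1) always holds for $x$, so Lemma 2 applies with $a_i=\psi(x)^\top e_i/\sigma(x)$. Since $\mathcal E$ is the range of $\sum_iZ_iZ_i^\top$, the pair $(\mathbf W(x)/\sigma(x),\mathcal E)$ has the law of $(Z_1,\mathcal E)$. Given $\mathcal E$, the direction of $Z_1$ is uniform in $\mathcal E$, so $(r(Z_1)^2,R)$ has the law of $(R^2B,R)$.

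Consequently, for the original design and any Borel set $A$,
$$\mathbb P\{x\in\mathcal D_k,\ r(\mathbf W(x))^2>u,\ R\in A\}\le\mathbb P\{R^2B>u,\ R\in A\}.$$
Choose $A$ to be the set where $N\,\mathbb P(R^2B>u\mid R)<1$. Sum over $x$ and add $\mathbb P(R\notin A)$. This gives $\mathbb P\{\max_ir(\mathbf W(x_i))^2>u\}\le\Psi(u)$. ∎

Thus the Type I error guarantee and the lower confidence bound on the Lipschitz constant both extend to sequential designs with CRN.

Since $\Psi(u)\le\mathbb P(R^2>u)$, the cutoff $D_{1-\alpha}$ is at most the square root of the Hotelling cutoff. Since $\Psi(u)\le N\,\mathbb P(R^2B>u)$, it is also at most the Bonferroni cutoff over all $N$ systems.

**Theorem 2** Fix $\eta>0$, and let $k,N\to\infty$ with $\kappa/n\to0$. Then $D_{1-\alpha}\le(1+o(1))\sqrt\kappa$. Along any sequence of models satisfying Assumption 1 with $\Delta\ge(2+\eta)\sqrt\kappa$, and of designs covering $x_0$, the plausible rule based on $d^\infty$ and $D_{1-\alpha}$ has power tending to 1.

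*Proof.* The function $\kappa$ increases in $k$, and
$$(1-e^{-1})\min(k,2\log N)\le\kappa\le\min(k,2\log N).\tag{2}$$
Hence $\kappa$, $n$, and $p$ tend to infinity.

The variable $B$ is stochastically smaller than a $\mathrm{Beta}(1,(p-1)/2)$ variable, so $\mathbb P(B>b)\le(1-b)^{(p-1)/2}$. Therefore $N\,\mathbb P(B>b_0)\le\alpha/2$ for $b_0=1-(\alpha/2N)^{2/(p-1)}$. Also, $R^2$ has mean $p/n$ and variance at most $2p/n^2$. For any fixed $\delta>0$, Chebyshev's inequality gives
$$\Psi\big((1+\delta)\,b_0\,p/n\big)\le\alpha/2+2/(\delta^2p),$$
which is eventually below $\alpha$.

Put $\gamma=\frac p{p-1}\cdot\frac{\log(2N/\alpha)}{\log N}$, which decreases to 1 in the limit. The inequality $1-e^{-\gamma t}\le\gamma(1-e^{-t})$ for $\gamma\ge1$ gives $pb_0\le\gamma\kappa(p,N)\le\gamma\kappa$. Thus $u_\alpha\le(1+o(1))\kappa/n\to0$, proving the first claim.

That claim holds for every fixed level. By Theorem 1(b), it follows that $d^\infty(\mu)\le(1+o_p(1))\sqrt\kappa$.

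Next, $(n-1)\hat\sigma^2(x)\le\|\mathbf W(x)\|^2$. We can bound $\max_i\|\mathbf W(x_i)\|$ either by (1) and (F3), or by a union bound over $\mathcal X$. The better of the two bounds is
$$\sigma\big\{\sqrt n+\sqrt{\min(k,2\log N)}+O_p(1)\big\}.$$
By (2), $\max_i\hat\sigma(x_i)\le(1+o_p(1))\sigma$.

Finally, suppose $x_0$ is retained, with witness $\phi$. Then
$$c-\lambda h\le\phi(x_\tau)\le\mu(x_0)+\lambda h+\{D_{1-\alpha}+d^\infty(\mu)\}\,\hat\sigma(x_\tau)/\sqrt n.$$
This forces $\Delta\le(2+o_p(1))\sqrt\kappa$, so its probability tends to zero. ∎

**Remark:** We have $d^{\rm CRN}\ge(d^\infty)^2$, and the Hotelling cutoff is $(1+o(1))k$ when $k\to\infty$ and $k=o(n)$. In that regime the same proof gives the Hotelling rule a margin of at most $(2+o(1))\sqrt k$.

## 5 A MATCHING LOWER BOUND

One might hope that a rule that knows the design and the covariance could estimate the selection bias and subtract it. The next theorem shows that this is impossible in general.

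The idea is as follows. The first stage produces a vector of sampling errors. The second stage reveals that vector up to one global sign. The third stage picks the system whose noise is best aligned with it. The rule then knows that the last sample mean is wrong by about $\sqrt\kappa$ standard errors, but cannot tell in which direction.

**Theorem 3** For every $\eta\in(0,1)$ there is a $k_0$ such that the following holds for all $k,N\ge k_0$ and all $n$, $c$, and $\lambda,\sigma>0$. There exist a set $\mathcal X\subset\mathbb R$ of at most $N$ systems, a system $x_0$, a radius $h>0$, a covariance $\Sigma$ with constant diagonal $\sigma^2$, and a three-stage design of size at most $k$ that covers $x_0$ and uses only sample means. Every rule valid for this one $\Sigma$ has power at most $\alpha+\eta$ at some $\mu\in M_\lambda$ with $\Delta\ge(2-\eta)\sqrt\kappa$.

*Proof.* Shift and rescale so that $c=0$ and $\sigma/\sqrt n=1$, and choose $h$ with $2\lambda h\le1$. Limits below are as $k,N\to\infty$.

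*Parameters.* Fix an integer $\ell\ge1$ and $\delta\in(0,1)$, to be chosen at the end. Put
$$k'=\min\{k,\lfloor(\log N)^2\rfloor\},\qquad m=\ell\Big\lfloor\frac{k'-2}{\ell+1}\Big\rfloor,\qquad J=\lfloor N/2\rfloor,\qquad\kappa'=\kappa(m,J).$$
We have $\kappa(k',N)\sim\kappa$, because both are asymptotic to $2\log N$ when $k'<k$. Also $\kappa(m,N)\ge(m/k')\kappa(k',N)$, and concavity gives $\kappa'\ge\kappa(m,N)\log J/\log N$. Hence
$$\kappa'\ge(1-o(1))\frac{\ell}{\ell+1}\,\kappa.\tag{3}$$

*Directions.* Let $\zeta\sim N(0,I_m)$, and let $a_1,\dots,a_J$ be independent uniform unit vectors in $\mathbb R^m$. The cosines $a_j^\top\zeta/\|\zeta\|$ are i.i.d. with density $c_m(1-t^2)^{(m-3)/2}$, where $c_m\ge\sqrt m/4$ for large $m$.

Put $t_0=\sqrt{\kappa'/m}$, so that $(1-t_0^2)^{m/2}=1/J$. Each cosine lies in $[(1-\delta)t_0,t_0]$ with probability at least $\delta\sqrt{\kappa'}/(4J)$. The largest therefore reaches $(1-\delta)t_0$ with probability at least $1-e^{-\delta\sqrt{\kappa'}/4}\to1$.

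Since $\|\zeta\|/\sqrt m\to1$ in probability, we can fix the $a_j$ so that $f(\zeta)=\max_ja_j^\top\zeta$ has a median of at least $(1-\delta)^2\sqrt{\kappa'}$. By (F2), $\operatorname{Var}f(\zeta)\le1$, so
$$\bar f:=\mathbb Ef(\zeta)\ge(1-\delta)^2\sqrt{\kappa'}-1.\tag{4}$$

*Systems.* Split $\{1,\dots,m\}$ into $m/\ell$ blocks of length $\ell$, and let $U=m^{-2}\mathbb Z\cap[0,m^2]$. Fix an injection $\mathrm{code}:\mathbb Z^\ell\to[0,1]$. The mean function has parameters $\theta\in[0,m^2]^m$, $\epsilon\in\{-1,1\}$, and $\nu$. Every system has variance $\sigma^2$, and there are four kinds.

* *Base systems* $p_1,\dots,p_m$ have independent noise and means $\theta_1,\dots,\theta_m$.
* One *reference system* has mean 0 and noise $\mathbf W_0$, independent of the base noise.
* There is a *key system* for each block $I$ and each $u\in U^I$. Its noise is $\mathbf W_0$ and its mean is $\mathrm{code}((g_i)_{i\in I})$, where $g_i=\lfloor\sqrt m\,\epsilon(u_i-\theta_i)\rfloor$.
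* *Target* $j$, for $j\le J$, has mean $\nu$ and noise $\sum_ia_{ji}\mathbf W(p_i)$.

The system $x_0$ also has mean $\nu$, with independent noise. The covariance does not depend on $(\theta,\epsilon,\nu)$.

There are at most $J+m+2+m(m^4+1)^\ell$ systems. This is at most $N$ for large $N$, because $m\le(\log N)^2$.

Place the targets within $h$ of $x_0$. The parameter $\nu$ will be bounded, so placing the other systems far enough from this cluster and from each other makes every $\mu$ below $\lambda$-Lipschitz.

*Design.* Stage 1 simulates the base and reference systems. The base sample means are $y=\theta+z$, where $z\sim N(0,I_m)$. Let $u_i$ be the point of $U$ nearest to $y_i$.

Stage 2 simulates, for each block $I$, the key indexed by $(u_i)_{i\in I}$. Subtracting the reference sample mean reveals $g=(g_1,\dots,g_m)$ exactly.

Stage 3 simulates the target $j(g)$ that maximizes $a_j^\top g$, with ties broken by index. Its sample mean is $T=\nu+a_{j(g)}^\top z$. The design uses $m+m/\ell+2\le k$ points.

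Let $X$ be the $n\times m$ matrix of centered base outputs. The target's output vector is $T\mathbf 1+Xa_{j(g)}$. Hence the full data are a fixed function of $(y,g,T)$ and $(X,\mathbf W_0)$. The second pair is independent of the first, and its law does not depend on the parameters. It suffices to compare laws of $(y,g,T)$.

*Two priors.* For each sign $\epsilon$, let $\theta$ be uniform on $[0,m^2]^m$. Let $\omega$ be independent and uniform on $[0,A]$, where $A=\kappa^{1/4}$, and set
$$\nu=\omega-(1+\epsilon)\bar f.$$
If $\epsilon=-1$, then $x_0$ is feasible. If $\epsilon=1$, then $\Delta\ge2\bar f-A-1$. By (3) and (4), this is at least $(2-\eta)\sqrt\kappa$ once $\ell$ is large, $\delta$ is small, and $k,N$ are large.

Put $\zeta=\epsilon z$, which is standard normal under either prior. Define $g^\circ=\lfloor\sqrt m\,\zeta\rfloor$ coordinatewise, and
$$T^\circ=\omega-\bar f+\epsilon\{a_{j(g^\circ)}^\top\zeta-\bar f\}.$$
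If $g=g^\circ$, then $T=T^\circ$.

Now $\epsilon(u_i-\theta_i)=\zeta_i+\epsilon(u_i-y_i)$. So $g_i\ne g_i^\circ$ requires either that $y_i\notin[0,m^2]$ or that $\zeta_i$ lie within $m^{-2}$ of $m^{-1/2}\mathbb Z$. These events have probabilities at most $m^{-2}$ and $4m^{-3/2}$, respectively. Therefore
$$\mathbb P\{(y,g,T)\ne(y,g^\circ,T^\circ)\}\le1/m+4/\sqrt m.$$

Since $\|\zeta-g^\circ/\sqrt m\|\le1$, we have $0\le f(\zeta)-a_{j(g^\circ)}^\top\zeta\le2$. Together with (F2), this gives $\mathbb E|a_{j(g^\circ)}^\top\zeta-\bar f|\le3$.

Given $\zeta$, the variables $y$ and $T^\circ$ are shifts of the independent uniform variables $\theta$ and $\omega-\bar f$. By (F1), removing the shifts changes the law of $(y,g^\circ,T^\circ)$ by at most $1/m+3/A$ in TV. What remains is $(\theta,g^\circ,\omega-\bar f)$, whose law does not depend on $\epsilon$.

The two data laws are thus within $2(2/m+4/\sqrt m+3/A)\to0$ in TV. Apply (F4). ∎

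Theorems 2 and 3 identify the worst-case margin as $(2+o(1))\sqrt\kappa$ when $\kappa=o(n)$. If also $\log N/k\to\infty$, then $\kappa\sim k$, and the Hotelling rule is optimal to first order.

When the covariance is unknown, the keys can be built into it. A single adaptively chosen point then forces the full cost.

**Corollary 1** Fix $\eta\in(0,1)$ and let $k$ be large. For all $n$, $c$, and $\lambda,\sigma>0$, there are at most $k^{4k}$ systems and a two-stage design of size $k$ that covers $x_0$ with its single second-stage point, with the following property. Every rule valid for all covariances with diagonal $\sigma^2$ has power at most $\alpha+\eta$ at some such model with $\Delta\ge(2-\eta)\sqrt k$.

*Proof.* In the construction above, take $m=k-1$, $J=\lceil e^{m^2}\rceil$, and $A=k^{1/4}$, so that $\kappa'\sim k$. Delete the reference and key systems.

Use one target for each $u\in U^m$, with mean $\nu$ and noise $\sum_ia_{j(g),i}\mathbf W(p_i)$, where $g$ is computed from $(u,\theta,\epsilon)$ as before. The covariance now depends on $(\theta,\epsilon)$. Stage 2 simulates the target indexed by the rounded $y$.

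The data are again a fixed function of $(y,g,T)$ and $X$, so the same TV bound applies. ∎

## 6 INDEPENDENT OUTPUTS WITH UNKNOWN COVARIANCE

The examples in Section 5 have strongly correlated outputs. When the correlation is weak, the data should reveal this and permit a smaller margin. We now determine how much of the cost can be recovered in this way.

### 6.1 A Rule That Estimates the Correlation

Suppose $k<n/2$. Let $x_\tau$ be the first design point within $h$ of $x_0$; if there is none, retain $x_0$. Using only the earlier outputs, choose a $k$-dimensional subspace $C\perp\mathbf 1$ that contains their centered vectors. Let $F$ be the orthogonal complement of $C$ and $\mathbf 1$. Define
$$Q=\|P_C\mathbf Y(x_\tau)\|^2,\qquad\hat s^2=\frac{\|P_F\mathbf Y(x_\tau)\|^2}{n-1-k},\qquad \hat w^2=\hat s^2+\frac kn\Big\{(Q-k\hat s^2)_++\hat s^2\sqrt k\Big\}.$$
The term in braces is, up to a constant, an upper confidence bound on the sum of squares explained by the earlier outputs. The rule screens out $x_0$ if
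$$\bar Y(x_\tau)+\lambda h+K\hat w/\sqrt n<c.\tag{5}$$

**Theorem 4** There are constants $K$ and $K'$, depending only on $\alpha$, such that the following holds under Assumption 1 for $k<n/2$. Rule (5) is valid for every covariance and every sequential design. Suppose also that the design covers $x_0$, and that each system's output has multiple correlation at most $\rho$ with the outputs of any $k-1$ others. Then the power is at least $1-\alpha$ whenever
$$\Delta\ge K'\big(1+k^{3/4}/\sqrt n+\rho\sqrt k\big).$$

*Proof.* By (1), $\mathbf W(x_\tau)=V+sZ_\tau$, where $0\le s\le\sigma$ and $V$ is a linear combination of the earlier noise vectors. The event $\{\tau=i\}$ is determined before step $i$. Given the past, therefore, $V$, $s$, and $C$ are fixed and $Z_\tau$ is standard normal.

Write $V=\bar V\mathbf 1+V_C$, where $V_C\in C$. There is a constant $K_0=K_0(\alpha)$ such that, outside an event of probability $\alpha$, all of the following hold whenever $x_\tau$ exists:

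1. $|\mathbf 1^\top Z_\tau|\le K_0\sqrt n$.
2. $s\le K_0\hat s$ and $k|\hat s^2-s^2|\le K_0s^2\sqrt k$.
3. $\big|Q-ks^2-\|V_C\|^2\big|\le\frac12\|V_C\|^2+K_0s^2\sqrt k$.
4. $n\bar V^2\le K_0(k/n)\|V_C\|^2$.
5. The matrix $(Z_1,\dots,Z_k)$ has squared operator norm at most $K_0n$.

Item 1 is a normal tail bound. Item 2 holds because $\hat s^2$ is $s^2$ times a normalized chi-square variable with $n-1-k\ge k$ degrees of freedom.

For item 3, expand $Q=\|V_C\|^2+2sV_C^\top Z_\tau+s^2\|P_CZ_\tau\|^2$. The last term is $s^2\{k+O_p(\sqrt k)\}$. The middle term is $s\|V_C\|\,O_p(1)$, whose absolute value is at most $\frac12\|V_C\|^2+s^2O_p(1)$.

For item 4, $V\in\mathcal E$ implies $n\bar V^2\le\|V_C\|^2R^2/(1-R^2)$. The ratio $R^2/(1-R^2)$ is distributed as a ratio of independent chi-square variables with $k$ and $n-k>n/2$ degrees of freedom. Item 5 follows from (F3).

Items 2 and 3 give
$$\tfrac12\|V_C\|^2-2K_0s^2\sqrt k\ \le\ Q-k\hat s^2\ \le\ \tfrac32\|V_C\|^2+2K_0s^2\sqrt k.\tag{6}$$
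The left inequality, with items 1, 2, and 4, yields
$$\sqrt n\,|\bar Y(x_\tau)-\mu(x_\tau)|\le K\hat w$$
for some $K=K(\alpha)$. This proves validity.

For power, the coefficients of $V$ in (1) have squared sum at most $\rho^2\sigma^2$. Item 5 then gives $\|V_C\|^2\le K_0n\rho^2\sigma^2$. The right inequality in (6), with item 2, yields
$$\hat w\le K_1\sigma\big(1+k^{3/4}/\sqrt n+\rho\sqrt k\big)$$
for some $K_1=K_1(\alpha)$. The left side of (5) is at most $\mu(x_0)+2\lambda h+2K\hat w/\sqrt n$, so any $K'>2KK_1$ suffices. ∎

### 6.2 The Remaining Cost Is Unavoidable

For independent outputs we may take $\rho=0$ in Theorem 4. The resulting order is optimal, because a correlation too weak to detect can still produce a bias of that size.

**Theorem 5** Fix $\eta\in(0,1)$, $c$, and $\lambda,\sigma>0$. Suppose that either

(a) $k<n/2$ and $\Delta_0=\frac\eta{16}\big(1+k^{3/4}/\sqrt n\big)$, or

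(b) $k>n$ and $\Delta_0$ is any positive number.

Then there exist a finite set $\mathcal X\subset\mathbb R$, a system $x_0$, a radius $h>0$, and a two-stage design of size at most $k$ covering $x_0$, with the following property. Every rule valid for all covariances has power at most $\alpha+\eta$ at some model with $\Sigma=\sigma^2I$ and $\Delta\ge\Delta_0$.

*Proof.* Take $c=0$ and $\sigma=1$. Stage 1 simulates $m$ independent base systems with means $\theta_i/\sqrt n$. Let $\mathbf Y$ and $\mathbf W$ be their $n\times m$ output and noise matrices.

Partition $\mathbb R^{n\times m}$ into finitely many cells, and attach one target system to each cell. Stage 2 simulates the target of the cell containing $\mathbf Y$. The targets lie within $h$ of $x_0$ and share its mean. The base systems are placed far apart, as in Theorem 3.

We compare two families of models.

* In the *independent* family, $\Sigma=I$ and the targets have mean $-\nu_0$.
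* In the *feasible* family, the targets have mean 0. Each has noise $\mathbf Wb$ plus its own independent standard normal vector, where $b=b(\mathbf Y^*,\theta)$ and $\mathbf Y^*$ is a fixed representative of its cell.

The function $b(\cdot,\theta)$, defined below, is continuous on an open set of full measure, and we choose the representatives in that set. For each $\theta$, the feasible model satisfies Assumption 1.

Refine the partition using shrinking cubes that fill a growing box, with one remaining cell outside the box. Then $b(\mathbf Y^*,\theta)\to b(\mathbf Y,\theta)$ almost surely. By (F1) and dominated convergence, a fine enough partition lets us replace the second-stage output in the feasible family by
$$\mathbf W\,b(\mathbf Y,\theta)+Z,\qquad Z\sim N(0,I_n),\tag{7}$$
at a cost of at most $\eta/4$ in TV. In the independent family this output is $-\nu_0\mathbf 1+Z$.

(b) Take $m=n$, $\theta=0$, and $\nu_0=\Delta_0/\sqrt n+2\lambda h$. Then $\mathbf Y=\mathbf W$ is almost surely invertible. With $b=-\nu_0\mathbf Y^{-1}\mathbf 1$, the vector (7) equals $-\nu_0\mathbf 1+Z$. Apply (F4).

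(a) Put
$$m=k-1,\qquad\delta=\eta/8,\qquad w=\delta m^{3/4}/\sqrt n,\qquad\nu_0=(w+\delta)/\sqrt n.$$
Choose $h$ with $2\lambda h\sqrt n\le\delta/2$. Since $m\ge k/2$, the independent family has $\Delta\ge w+\delta/2\ge\Delta_0$.

Let $y=\theta+z$ be $\sqrt n$ times the vector of base sample means. Let $X$ be the centered base outputs and put $S=X^\top X$. Define
$$\gamma=w/\operatorname{tr}S^{-1/2},\qquad b=-\gamma S^{-1/2}(y-\theta).$$

In both families, let $\theta$ be uniform on $[0,H]^m$, with $H=8m/\eta$. By (F1), at a cost of $m/H=\eta/8$ in TV for each family, we may treat $y$ as uniform on $[0,H]^m$ and independent of $(z,X)$.

Extend $\mathbf 1/\sqrt n$ and the columns of $XS^{-1/2}$ to an orthonormal basis of $\mathbb R^n$. In this basis, the second-stage output is a standard normal vector plus
$$\big(-\gamma z^\top S^{-1/2}z,\ -\gamma z,\ 0\big)\quad\text{or}\quad\big(-w-\delta,\ 0,\ 0\big)$$
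in the feasible and independent families, respectively.

The matrix $S$ is Wishart with $n-1$ degrees of freedom and $n\ge2m+3$. Hence $\mathbb E\operatorname{tr}S^{-1}=m/(n-m-2)\le1$. Jensen's inequality gives $\gamma^2\le w^2\operatorname{tr}S/m^3$, so $\mathbb E\gamma^2\le\delta^2/\sqrt m$.

Given $X$, the variable $\gamma z^\top S^{-1/2}z$ has mean $w$ and variance $2\gamma^2\operatorname{tr}S^{-1}$. By (F1) and the Cauchy–Schwarz inequality, replacing the first coordinate of the shift by $-w-\delta$ costs at most $\delta+\sqrt2\,\delta$ in TV.

After this replacement, integrate out $z$. The two laws differ only in the middle block, where they are $N(0,(1+\gamma^2)I_m)$ and $N(0,I_m)$. The Kullback–Leibler divergence is at most $m\gamma^4/4$. By Pinsker's inequality, this difference costs at most $\sqrt m\,\mathbb E\gamma^2\le\delta^2$.

The total distance is at most $\eta/4+\eta/4+4\delta=\eta$. Apply (F4). ∎

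## 7 ILLUSTRATION AND SCOPE

Suppose $k,N\to\infty$ and the raw gap $g=c-\mu(x_0)-2\lambda h$ is $o(\sigma)$. Theorems 2 and 3 say that, in the worst case, $(4+o(1))\kappa\sigma^2/g^2$ replications per design point are necessary and sufficient. Under independent sampling, order $\sigma^2/g^2$ suffices. The same is true under CRN if each batch receives fresh random numbers, because the benchmark of Section 3 then applies.

Table 1 compares $\kappa$ with the smaller of the first-order squared Hotelling and Bonferroni cutoffs. Its entries are values of the formula, not simulation estimates.

Table 1: Limiting ratio of the squared cutoffs.

| $2\log N/k$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\kappa/\min(k,2\log N)$ | 0.88 | 0.79 | 0.63 | 0.86 | 0.98 |

The lower bounds use designs and covariances built for the purpose. They limit any guarantee that is to hold for all sequential designs. They do not show that the particular acquisition functions of Keslin et al. (2024) incur the full cost. Because they hold with $\lambda$ known, they also apply to valid rules that estimate it.

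The upper bounds require joint normality and a correct Lipschitz bound. We have not determined the sharp constant with estimated variances when $\kappa/n$ does not vanish, or the order of the margin in Section 6 for $n/2\le k\le n$.
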